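\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand*{\eps}{\varepsilon}

\title{Wrong herds caused by a preference to differ}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Congestion discourages imitation, yet it can make a wrong herd far more likely. This paper determines how much more, for two equally likely states and a congestion cost that is proportional to the share of predecessors taking an action and smaller than the reward for being right. With bounded symmetric signals, if a wrong herd has probability $w$ without congestion, then it has probability at most $10w^{2/3}$ with congestion. If the largest log likelihood ratio in favour of one state is $r\geq1$ times that in favour of the other, then the exponent is $\min\{2/3,1/r\}$. The exponent is best possible for every $r$ and every positive cost in this range. For every small enough positive cost, there is also a three-valued signal with one conclusive realisation for which congestion raises the probability of a wrong herd from zero to above $1/6$.
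\end{abstract}

This paper asks how much long-run learning can be lost when agents who observe each other's choices prefer not to make the same choice. Such a preference looks like a remedy for herding. An agent who dislikes crowds needs more evidence before joining one regardless of her own information, so a herd can last only if the public evidence for it is stronger.

The setting is the sequential learning model of \cite{banerjee1992} and \cite{bhw1992} with two equally likely states. An agent gains $1$ from matching the state and loses $k\in[0,1)$ times the share of predecessors who took her action. \cite{heinsalu2019} points out that in this game, imitation despite congestion is more convincing than costless imitation, so herds may start earlier. He compares the first six agents with and without congestion and leaves the comparison of long-run learning unresolved. The question here is how far the effect can be pushed in the long run.

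Let $w_k$ be the probability that actions settle on the wrong choice. For bounded signals, let $r\geq 1$ be the ratio between the strongest evidence for one state and the strongest evidence for the other, measured in log likelihood ratios. The main result is that
\[
w_k\leq 10\,w_0^{\min\{2/3,\,1/r\}},
\]
and that no larger exponent is valid for any $k\in(0,1)$ and $r\geq1$, whatever the constant in front. With symmetric signals, congestion can thus raise the probability of a wrong herd from order $\eps^3$ to order $\eps^2$, but no further. It does so by making the second action just convincing enough to silence the third agent.

A different mechanism does more damage when $r>3/2$. Without congestion, dissent may come only from agents with very strong evidence. With congestion, poorly informed agents dissent too, and the strong evidence is hidden among their actions. If that evidence is conclusive, then congestion can destroy complete learning. Among signals with $w_0=0$, the supremum of $w_k$ lies between $(1-k)/40$ and $(1-k)/4$ for each $k\in(0,1)$, and its lower limit as $k\to0$ is at least $1/(2e)$. The signals in all these constructions depend on $k$. The main model of \cite{heinsalu2019} has four symmetric signal values, which turn out to be too few for large losses: with equally likely states, they imply $w_k\leq 11w_0$.

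Congestion in observational learning is studied by \cite{gaigl2009} and \cite{eyster2014}. The latter give conditions for complete and for bounded learning, in a class of games that includes proportional costs. \cite{ivanik2026} extend the proportional model to costly information. The set of beliefs at which learning can stop shrinks with the cost, which improves the upper bound on $w_k$. Lemma~\ref{lem:limit} below is a version of this known fact. The present results concern $w_k$ itself, which may move in the opposite direction to its bound.

Beliefs can overshoot the boundary of a cascade, and the probability of a wrong cascade is known to be non-monotone in observation noise \citep{le2017}. Relatedly, garbling private signals may improve learning \citep{arieli2024}. Overshooting also underlies the symmetric example here.

Other work finds benefits in leaning against the crowd. A planner encourages contrarian behaviour in \cite{sst2021}, and mild underestimation of the information of others speeds up learning in \cite{arieli2025}. In \cite{frick2020}, a small misperception of others causes a large failure of learning, whereas agents in the current paper have correct beliefs.

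Section~\ref{sec:model} describes the game. Section~\ref{sec:results} proves the bound and constructs the signals that attain its exponent, and Section~\ref{sec:discussion} discusses the scope of the results. The appendix finds the corresponding exponent for the benefit from a desire to conform when $r=1$.

\section{Model}
\label{sec:model}

The state $\theta\in\{L,R\}$ takes each value with probability $\frac12$. Players $i\in\mathbb{N}$ move in order. Player $i$ sees the earlier actions and a private signal, then takes an action $a_i\in\{L,R\}$. Her payoff is $\mathbf{1}\{a_i=\theta\}$ minus $k\in[0,1)$ times the share of her predecessors who took $a_i$. Player $1$ pays no cost. Let $f_i$ be the share of the predecessors of $i$ who chose $R$, with $f_1:=\frac12$.

Signals are i.i.d.\ conditional on the state. A signal is identified with its log likelihood ratio $s_i\in[-\infty,\infty]$ in favour of $R$, assumed not to be almost surely zero. Let $[-D,U]$ be the smallest closed interval that contains $s_i$ almost surely, so $U,D\in(0,\infty]$. The signal is \emph{bounded} if $U,D<\infty$, in which case its \emph{skew} is $r:=\max\{U/D,D/U\}$. It is \emph{symmetric} if $s_i$ in state $R$ is distributed as $-s_i$ in state $L$. Bounded symmetric signals have skew $1$.

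Let $p_i$ be the probability of $R$ given $a_1,\dots,a_{i-1}$, and let $l_i:=\ln p_i-\ln(1-p_i)$. Define
\[
l_k(f):=\ln\frac{1+k(2f-1)}{1-k(2f-1)},\qquad c:=l_k(1)=\ln\frac{1+k}{1-k}.
\]
The function $l_k$ is increasing, satisfies $l_k(1-f)=-l_k(f)$ and is convex on $[\frac12,1]$. Therefore
\begin{equation}
\label{eq:convex}
|l_k(f)|\leq c\,|2f-1|.
\end{equation}
Player $i$ chooses $R$ if $s_i$ is above the \emph{threshold} $t_i:=l_k(f_i)-l_i$, and $L$ if $s_i$ is below it. Ties go to one fixed action, which may be either $L$ or $R$. If the history reveals the state, then all later players match it. If $l_i<-U-c$, then all players from $i$ on choose $L$ whatever their signals, which is called a \emph{cascade} on $L$.

Write $P_\theta$ for probabilities conditional on $\theta$, with a superscript $k$ when the cost needs to be shown. Let $G_\theta(t)$ be the probability in state $\theta$ that a player with threshold $t$ chooses $R$. It is nonincreasing in $t$. The error probabilities of player $1$ are
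\[
x:=G_L(0),\qquad y:=1-G_R(0).
\]
They do not depend on $k$, and $x+y<1$.

Action $R$ adds $\ln G_R(t_i)-\ln G_L(t_i)\in[0,U]$ to $l_i$, and action $L$ adds a number in $[-D,0]$. Action $R$ pools signals that are at least $t_i$ and action $L$ pools signals that are at most $t_i$, so
\begin{equation}
\label{eq:overturn}
l_{i+1}\geq l_i+t_i=l_k(f_i)\ \text{ if }a_i=R,\qquad l_{i+1}\leq l_i+t_i=l_k(f_i)\ \text{ if }a_i=L.
\end{equation}
This is the overturning principle of \cite{ss2000}. If an event $E$ is determined by the actions up to a possibly infinite stopping time, and on $E$ the public log likelihood ratio at that time lies in $[m,M]$, then Bayes' rule gives
\begin{equation}
\label{eq:bayes}
e^{m}P_L(E)\leq P_R(E)\leq e^{M}P_L(E).
\end{equation}
Each of the two inequalities needs only the corresponding bound.

A \emph{herd} on $R$, denoted $H_R$, is the event that all but finitely many players choose $R$. This definition follows \cite{ss2000} and does not require a cascade. The event that every player chooses $R$ is denoted $A_R$, and $H_L,A_L$ are defined analogously. A string such as $RR$ or $R^nL$ stands for the event that play begins with that string. The probability of a wrong herd is
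\[
w_k:=\tfrac12P^k_L(H_R)+\tfrac12P^k_R(H_L).
\]
The \emph{mirror image} of a statement is obtained by exchanging $L$ with $R$, $U$ with $D$ and $x$ with $y$.

\section{Beliefs and wrong herds}
\label{sec:results}

The first lemma locates the limit beliefs. Its proof adapts arguments of \cite{ss2000} and \cite{eyster2014}; see also \citet[Lemmas~2.4 and~3.1]{ivanik2026}.

\begin{lemma}
\label{lem:limit}
Almost surely, $l_i$ converges to some $l_\infty\in[-\infty,\infty]$ and a herd occurs, with $l_\infty\geq D+c$ on $H_R$ and $l_\infty\leq-U-c$ on $H_L$. Consequently
\[
w_k=\lim_{i\to\infty}\Pr(a_i\neq\theta)=\mathbb{E}\min\{p_\infty,1-p_\infty\}\leq e^{-\min\{U,D\}-c}.
\]
\end{lemma}
\begin{proof}
The bounded martingale $p_i$ converges to some $p_\infty$. If $l_\infty$ is infinite, then by~\eqref{eq:overturn} there is a herd on the action that it favours. Consider the paths on which $l_\infty$ is finite.

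The conditional expectation of $|p_{i+1}-p_i|$ is $2p_i(1-p_i)[G_R(t_i)-G_L(t_i)]$. By Jensen's inequality and the orthogonality of martingale increments, the squares of these terms have a finite expected sum. Hence $G_R(t_i)-G_L(t_i)\to0$. The difference $G_R(t)-G_L(t)$ is at least $\mathbb{E}_R[(1-e^{-s})\mathbf{1}\{s>t\}]$ for $t\geq0$, and at least $\mathbb{E}_L[(1-e^{s})\mathbf{1}\{s<t\}]$ for $t\leq0$. It is thus bounded away from zero on compact subsets of $(-D,U)$, so $(t_i)$ has no limit point in $(-D,U)$.

The sequence $(t_i)$ is bounded and $t_{i+1}-t_i\to0$. Therefore its limit points are either all at most $-D$ or all at least $U$. In the first case, by~\eqref{eq:overturn}, every late action $L$ lowers $l_i$ by at least $D/2$, so there are finitely many such actions. Then $H_R$ occurs, $f_i\to1$ and $c-l_\infty=\lim t_i\leq-D$. The second case is the mirror image. The herd is always on the action that $p_\infty$ favours, which yields the display.
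\end{proof}

Without congestion, $|l_\infty|\leq U+D$, because beliefs stop moving outside $[-U,D]$. Together with Lemma~\ref{lem:limit}, this bounds $w_k$ by a multiple of $w_0^{1/(1+r)}$. Reaching the correct exponent requires a comparison of the paths of play in the two games. The next lemma separates unanimous herds from the rest.

\begin{lemma}
\label{lem:upper}
For any $k\in[0,1)$, the following inequalities and their mirror images hold.
\\(a) $1-P^k_R(A_R)\leq y+e^cx$.
\\(b) $P^k_L(H_R)\leq P^k_L(A_R)+e^{-D}(x+y)$.
\\(c) $P^k_L(A_R)\leq\min\{e^{-D-c},P^0_L(RR)\}$.
\end{lemma}
\begin{proof}
(a) If $A_R$ fails, then either $a_1=L$ or play begins with $R^nL$ for some $n\geq1$. By~\eqref{eq:overturn} and~\eqref{eq:bayes}, $P^k_R(R^nL)\leq e^cP^k_L(R^nL)$. The events $R^nL$ are disjoint subsets of $\{a_1=R\}$, which has probability $x$ in state $L$.

(b) Lemma~\ref{lem:limit}, \eqref{eq:bayes} and part (a) imply $P^k_L(H_R\setminus A_R)\leq e^{-D-c}(y+e^cx)$.

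(c) The first bound follows from Lemma~\ref{lem:limit} and~\eqref{eq:bayes}. For the second, $l_2$ does not depend on $k$, so after $a_1=R$, congestion raises the threshold of player $2$ from $-l_2$ to $c-l_2$. Thus $P^k_L(RR)\leq P^0_L(RR)$.
\end{proof}

The bounds in (b) and (c) can be expressed in terms of the game without congestion. Lemma~\ref{lem:lower} shows that they are small whenever learning in that game is good.

\begin{lemma}
\label{lem:lower}
Assume $U\leq D<\infty$ and $w_0<e^{-D}/10$.
\\(a) $x\leq\frac52w_0e^{D}$ and $y\leq\frac52w_0e^{U}$. In particular, $x,y<\frac14$.
\\(b) $\min\{e^{-D},P^0_L(RR)\}\leq2P^0_L(A_R)^{2/3}$ and $\min\{e^{-U},P^0_R(LL)\}\leq2P^0_R(A_L)^{2/3}$.
\end{lemma}
\begin{proof}
Throughout the proof $k=0$, so $t_i=-l_i$. Bounded signals imply $x,y>0$.

(a) An action $R$ taken at $l_i<0$ leads to $l_{i+1}<U\leq D$. If it is taken at $l_i\geq0$, then it adds at most $-\ln G_L(-l_i)\leq-\ln x$, and it adds nothing if $l_i>D$. Hence $l_\infty\leq D-\ln x$. Similarly, an action $L$ taken at $l_i>0$ leads to $l_{i+1}>-D$. If it is taken at $l_i\leq0$, then it subtracts at most $-\ln y$, and nothing if $l_i<-U$. Hence $l_\infty\geq\min\{-D,-U+\ln y\}$.

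In each state, the correct herd has probability at least $1-2w_0>\frac45$. By~\eqref{eq:bayes},
\[
2w_0\geq P_L(H_R)\geq\tfrac45xe^{-D},\qquad 2w_0\geq P_R(H_L)\geq\tfrac45\min\{e^{-D},ye^{-U}\}.
\]
The minimum must equal $ye^{-U}$, because $\frac52w_0<e^{-D}$.

(b) Part (a) and Lemma~\ref{lem:upper}(a) give $P_R(R^n)\geq\frac12$ for all $n$. Along the history $RRR\ldots$, let $x_n:=G_L(-l_n)$, so that $P_L(R^n)=x_1\cdots x_n$. The thresholds on this history are nonincreasing, so $x_1\leq x_2\leq\cdots$.

Suppose $n\geq3$ and $x_n<1$. Then $l_n\leq D$, which implies
\[
P_L(R^{n-1})=e^{-l_n}P_R(R^{n-1})\geq e^{-D}/2.
\]
In addition, $x_n^2\geq x_1x_2\geq P_L(R^{n-1})$. Therefore
\[
P_L(R^n)=x_nP_L(R^{n-1})\geq P_L(R^{n-1})^{3/2}\geq(e^{-D}/2)^{3/2}.
\]
If such $n$ exist, then $P_L(A_R)$ is the infimum of $P_L(R^n)$ over them, so $e^{-D}\leq2P_L(A_R)^{2/3}$. If none exist, then $P_L(RR)=P_L(A_R)\leq P_L(A_R)^{2/3}$. This argument uses part (a) only through $x+y<\frac12$, so its mirror image proves the second inequality.
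\end{proof}

The three lemmas combine into a bound on the harm from congestion that is uniform over costs and over signal distributions of a given skew.

\begin{prop}
\label{prop:bound}
For every $k\in(0,1)$ and every bounded signal with skew $r$,
\[
w_k\leq10\,w_0^{\min\{2/3,\,1/r\}}.
\]
\end{prop}
\begin{proof}
Relabel the states and actions so that $D=rU$. If $w_0\geq e^{-D}/10$, then Lemma~\ref{lem:limit} gives $w_k\leq e^{-U}\leq(10w_0)^{1/r}$, which suffices. Otherwise, Lemmas~\ref{lem:upper} and~\ref{lem:lower} yield
\begin{align*}
w_k&\leq\tfrac12P^k_L(A_R)+\tfrac12P^k_R(A_L)+e^{-U}(x+y)\\
&\leq P^0_L(A_R)^{2/3}+P^0_R(A_L)^{2/3}+5w_0e^{D-U}.
\end{align*}
By concavity and $P^0_L(A_R)+P^0_R(A_L)\leq2w_0$, the first two terms sum to at most $2w_0^{2/3}$. The last term is at most $5w_0^{1/r}$, because $e^{D-U}=(e^D)^{1-1/r}\leq w_0^{1/r-1}$.
\end{proof}

The exponent $2/3$ is attained with weak, medium and strong signals in favour of each state.

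\begin{prop}
\label{prop:twothirds}
For every $k\in(0,1)$ and $r\geq1$, there is a sequence of six-valued signals with skew $r$, symmetric if $r=1$, along which $w_0\to0$ and $w_k\geq\frac1{10}e^{-4c/3}w_0^{2/3}$.
\end{prop}
\begin{proof}
Let $\eps\to0$ and put $z:=e^c$, $\lambda:=-\ln\eps$ and $v:=4z\eps^2$. The signal is
\begin{center}
\begin{tabular}{lccl}
\hline
realisation & probability in $R$ & probability in $L$ & log likelihood ratio\\
\hline
strong for $R$ & $\pi_R$ & $v\pi_R$ & $U=2\lambda-\ln(4z)$\\
medium for $R$ & $4z\eps$ & $4z^{3/2}\eps^2$ & $\lambda-c/2$\\
weak for $R$ & $2\eps$ & $\eps$ & $\ln2$\\
weak for $L$ & $\eps$ & $2\eps$ & $-\ln2$\\
medium for $L$ & $4z^{3/2}\eps^2$ & $4z\eps$ & $-\lambda+c/2$\\
strong for $L$ & $v^r\pi_L$ & $\pi_L$ & $-D=-rU$\\
\hline
\end{tabular}
\end{center}
Here $\pi_R,\pi_L$ solve the two linear equations that make the probabilities sum to one. Both are $1-(3+4z)\eps+O(\eps^2)$, and they are equal if $r=1$. Both $x$ and $y$ are $\eps+O(\eps^2)$, so $l_2=-\lambda+o(1)$ after $a_1=L$.

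With congestion, the threshold of player $2$ after $a_1=L$ is $\lambda-c+o(1)$, which lies between the weak and medium signals for $R$. She copies with probability $3\eps+O(\eps^2)$ in state $R$, and with probability $1-o(1)$ in state $L$. After $LL$, therefore,
\[
l_3=-2\lambda+\ln3+o(1)<-2\lambda+\ln4=-U-c.
\]
A cascade on $L$ starts, so $w_k\geq\frac12P^k_R(LL)=(\frac32+o(1))\eps^2$.

Without congestion, the threshold of player $2$ after $a_1=L$ is $\lambda+o(1)$, which lies between the medium and strong signals for $R$. She copies with probability $1-\pi_R$ in state $R$. The threshold of player $3$ after $LL$ is then $2\lambda-\ln(3+4z)+o(1)$, which lies between the same two signals. Thus
\[
P^0_R(A_L)\leq P^0_R(LLL)=y(1-\pi_R)^2=\big((3+4z)^2+o(1)\big)\eps^3.
\]
The same estimate holds for $P^0_L(A_R)$, because $D\geq U$. Lemma~\ref{lem:upper}(b) with $k=0$ now gives
\[
w_0\leq\big((3+4z)^2+8z+o(1)\big)\eps^3\leq(57z^2+o(1))\eps^3.
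\]
The claim follows for small $\eps$ from $57^{2/3}<15$.
\end{proof}

The number $2/3$ compares two informative actions with three. Without congestion, two agreeing actions leave the public belief just short of a cascade, and the third action adds about as much evidence as each of the first two. With congestion, the second action becomes slightly more informative, as in \cite{heinsalu2019}, and the belief lands just inside the cascade region. The gain from the second action stays bounded as $\eps\to0$, while the lost contribution of the third grows without bound. Lemma~\ref{lem:lower}(b) explains why a run cannot lose a larger share. Congestion never makes two initial mistakes more likely, and each further action in a run is at least as likely to repeat a mistake as the one before it.

The second mechanism needs only three signal values, $-D<0<u<U$, interpreted as bad news, almost no news and good news about $R$. For parameters $b,g\in(0,1)$, their probabilities are
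\begin{center}
\begin{tabular}{lccc}
\hline
 & $-D$ & $u$ & $U$\\
\hline
state $R$ & $be^{-D}$ & $1-g-be^{-D}$ & $g$\\
state $L$ & $b$ & $1-b-ge^{-U}$ & $ge^{-U}$\\
\hline
\end{tabular}
\end{center}
The value $u$ is determined by the middle column. It is zero at $b=b_0:=g(1-e^{-U})/(1-e^{-D})$ and positive for slightly larger $b$. Define
\[
\delta:=\ln\frac{1-be^{-D}}{1-b},\qquad\gamma:=\ln\frac{1-ge^{-U}}{1-g}.
\]
An action $R$ that only rules out bad news raises $l_i$ by $\delta$. An action $L$ that only rules out good news lowers $l_i$ by $\gamma$.

\begin{lemma}
\label{lem:three}
If $k\in(0,1)$ and $2c\leq U<D\leq\infty$, then there is a three-valued signal with extreme values $-D$ and $U$ for which
\[
w_0\leq\tfrac12(D+3)e^{-D},\qquad w_k\geq\tfrac12(1-e^{-D})\exp\left(-\frac{U+2c}{1-e^{-U}}\right).
\]
For $D=\infty$, the first inequality means $w_0=0$.
\end{lemma}
\begin{proof}
Choose $g\in(0,1)$ so that $\gamma=c/2$, and put $\tau:=g(1-e^{-U})$. At $b=b_0$, the middle signal has probability $\tau/(e^\gamma-1)-\tau/(e^D-1)>0$ in both states. Moreover, $b_0<g$, so
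\[
e^\delta=1+\frac{\tau}{1-b_0}<1+\frac{\tau}{1-g}=e^\gamma.
\]
By continuity, $b$ can be fixed slightly above $b_0$ so that $0<u<\gamma-\delta$.

Consider the game without congestion. On the history $RRR\ldots$, thresholds are at most zero, so only bad news can cause an action $L$. If $D=\infty$, then $P^0_R(H_L)=0$. If $D<\infty$, then at most $D/\delta+1$ players on this history respond to bad news, because each of them has $l_i\leq D$ and raises $l_i$ by $\delta$. Using $\delta\geq b(1-e^{-D})$,
\[
P^0_R(H_L)\leq\left(\frac D\delta+1\right)be^{-D}\leq\frac{D}{e^D-1}+e^{-D}\leq(D+2)e^{-D}.
\]
In both cases $P^0_L(H_R)\leq e^{-D}$ by Lemma~\ref{lem:limit}, which proves the bound on $w_0$.

With congestion, consider the history $RLLL\ldots$. Its first action has probability at least $1-e^{-D}$ in state $R$ and leads to $l_2=\delta$. An induction shows that $t_i>u$ for all $i\geq2$. First, $t_2=c-\delta\in(u,U)$. Suppose that $t_2,\dots,t_{n+1}$ exceed $u$, where $n\geq1$. If all of them are below $U$, then $l_{n+2}=\delta-n\gamma$. Since $f_{n+2}=1/(n+1)$ and $c=2\gamma$, inequality~\eqref{eq:convex} gives
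\[
t_{n+2}\geq n\gamma-\delta-c\,\frac{n-1}{n+1}\geq\gamma-\delta>u.
\]
If instead $t_j\geq U$ for some $3\leq j\leq n+1$, then $l_j\leq-U$, because $f_j\leq\frac12$. In that case $l_{n+2}\leq-U$ and $t_{n+2}\geq U-c\geq c>u$.

Thus each action $L$ on this history is either taken after every signal, or has probability $1-g$ in state $R$ and lowers $l_i$ by $\gamma$. The second kind occurs only while $l_i\geq-U-c$, so the number $N$ of such actions satisfies $N\gamma\leq\delta+U+c+\gamma\leq U+2c$. Concavity of the logarithm gives $\ln(1-ge^{-U})\geq e^{-U}\ln(1-g)$, which is equivalent to $-\ln(1-g)\leq\gamma/(1-e^{-U})$. Therefore
\[
P^k_R(H_L)\geq(1-e^{-D})(1-g)^N\geq(1-e^{-D})\exp\left(-\frac{U+2c}{1-e^{-U}}\right).\qedhere
\]
\end{proof}

Lemma~\ref{lem:three} supplies the remaining case of the exact exponent.

\begin{prop}
\label{prop:sharp}
Fix $k\in(0,1)$, $r\geq1$ and $\alpha>0$. The ratio $w_k/w_0^\alpha$ is bounded over the bounded signals with skew $r$ if and only if $\alpha\leq\min\{2/3,1/r\}$. It is bounded over the bounded symmetric signals if and only if $\alpha\leq2/3$.
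\end{prop}
\begin{proof}
Sufficiency is Proposition~\ref{prop:bound}, and Proposition~\ref{prop:twothirds} rules out $\alpha>2/3$. For $r>1$, apply Lemma~\ref{lem:three} with $D=rU$ and $U\to\infty$. Then $w_0=O(Ue^{-rU})$ and $w_k\geq(\frac12+o(1))e^{-U-2c}$, which rules out $\alpha>1/r$.
\end{proof}

With skewed signals, the loss can also be large in absolute terms.

\begin{example}
\label{ex:small}
Let $k=0.001$ and $U=0.1$, so that $(U+2c)/(1-e^{-U})<1.093<\ln3$. The signal of Lemma~\ref{lem:three} with $D=20$ has $w_0<3\cdot10^{-8}$ and $w_k>\frac16$. With $D=\infty$, it has $w_0=0$ and $w_k>\frac16$.
\end{example}

Without congestion, the first player in Example~\ref{ex:small} to choose $L$ must have bad news, and everyone knows this. With congestion, player $2$ chooses $L$ even when she has almost no news, in order to avoid player $1$. Her action shows only that good news is absent. It tips the public belief slightly towards $L$, so her successors also choose $L$ unless they have good news. While this run lasts, a player with bad news acts just like the uninformed, and the belief drifts into a cascade without the decisive evidence being revealed.

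The next proposition determines, up to a factor of ten, how much can be lost when learning would otherwise be complete. Let $W(k)$ be the supremum of $w_k$ over all signals for which $w_0=0$.

\begin{prop}
\label{prop:complete}
For every $k\in(0,1)$,
\[
\frac{1-k}{40}\leq W(k)\leq\frac{1-k}{4}.
\]
In addition, $\liminf_{k\downarrow0}W(k)\geq1/(2e)$. Three-valued signals suffice for both lower bounds.
\end{prop}
\begin{proof}
For the limit, apply Lemma~\ref{lem:three} with $D=\infty$ and $U=\sqrt c$, and let $c\to0$.

For the lower bound at a given $k$, take the three-valued signal with $D=\infty$,
\[
U=\tfrac12l_k(\tfrac23)=\tfrac12\ln\frac{3+k}{3-k},\qquad 1-g=\sigma:=\frac{1-k}{20}.
\]
Then $e^U<\frac32$, and $c\geq6U$ by~\eqref{eq:convex}. At $b=b_0$, one has $e^{-\delta}=\sigma+(1-\sigma)e^{-U}$, so $0<\sigma<1/(1+e^{U/2})$ implies $U/2<\delta<U$. Fix $b$ slightly above $b_0$ so that $0<u<2U-2\delta<U$. Next, $e^{\gamma+U}=1+(e^U-1)/\sigma$ and
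\[
\frac{e^U-1}{e^{c+4U}-1}=\frac{(1-k)(3-k)}{(1+e^U)(15+k^2)}>\frac{1-k}{20}=\sigma,
\]
so $\gamma>c+3U$.

In state $R$, play proceeds as follows. Player $1$ chooses $R$. Player $2$ has threshold $c-\delta>U$ and chooses $L$ after every signal. Player $3$ has threshold $-\delta$ and chooses $R$, so $l_4=2\delta$. Player $4$ has threshold $2U-2\delta\in(u,U)$ and chooses $L$ with probability $\sigma$. In that event $l_5=2\delta-\gamma<-U-c$ and a cascade starts. Thus $w_k\geq\sigma/2$, while $w_0=0$ as in Lemma~\ref{lem:three}.

For the upper bound, take any signal with $w_0=0$. If $U=D=\infty$, then $w_k=0$ by Lemma~\ref{lem:limit}, so after relabelling assume $U<\infty$. Suppose $y>0$. Without congestion, $l_\infty\geq-U+\ln y$ on $A_L$, by the argument of Lemma~\ref{lem:lower}(a). Also $P^0_L(A_L)\geq1-x-y>0$ by Lemma~\ref{lem:upper}(a). Then~\eqref{eq:bayes} gives $P^0_R(A_L)>0$, contradicting $w_0=0$. Hence $y=0$. Negative signals are therefore conclusive, so $D=\infty$ and $P^k_L(H_R)=0$.

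With congestion, let $B$ be the event that $l_i\geq c$ for some $i$. At the first such $i$, one has $l_i\leq c+U$. In state $R$, all players from $i$ on then have nonpositive thresholds and choose $R$, because $y=0$. Outside $B$, Lemma~\ref{lem:limit} gives a herd on $L$ with $l_\infty\leq-U-c$. Thus $\pi:=P^k_R(H_L)$ equals $1-P^k_R(B)$. Applying~\eqref{eq:bayes} to $B$ and its complement,
\[
1\geq e^{U+c}\pi+e^{-U-c}(1-\pi).
\]
It follows that $2w_k=\pi\leq1/(1+e^{U+c})\leq(1-k)/2$.
\end{proof}

The last result shows that the constructions could not have used two signal values, or the four symmetric values of \cite{heinsalu2019}.

\begin{prop}
\label{prop:few}
Let $k\in(0,1)$ and let the signal be bounded.
\\(a) If the signal takes two values, then $w_k\leq w_0$.
\\(b) If it is symmetric and takes four values $\pm l_q,\pm l_Q$ with $0<l_q<l_Q$, then $w_k\leq11w_0$.
\end{prop}
\begin{proof}
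(a) Each action either reveals the signal or does not depend on it. Couple the two games by giving the $j$th revealing player the same signal in both. The public log likelihood ratio then follows the same random walk, stopped at different times. Without congestion, it stops no later than its first exit from $[-U,D]$. With congestion, it stops no earlier, by Lemma~\ref{lem:limit}. Optional stopping and the concavity of $\min\{p,1-p\}$ give $w_k\leq w_0$.

(b) Here $U=D=l_Q$ and $x=y$. If $w_0\geq e^{-D}/10$, then Lemma~\ref{lem:limit} suffices. Otherwise, Lemma~\ref{lem:lower}(a) gives $x<\frac14$ and $e^{-D}(x+y)\leq5w_0$. By Lemma~\ref{lem:upper}(b), it remains to show $P^k_L(A_R)\leq6P^0_L(A_R)$. The mirror image has the same proof.

Let $h:=P_L(s>-l_Q)\geq x$. After $a_1=R$, the public log likelihood ratio is $l_2=\ln\frac{1-x}{x}\in(l_q,l_Q)$. On the history $RRR\ldots$ without congestion, there is therefore a finite $n\geq2$ such that players $2,\dots,n$ would deviate exactly after the signal $-l_Q$, and later players would never deviate. Since $l_n\leq D$ and $P^0_R(R^{n-1})\geq\frac12$,
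\[
P^0_L(A_R)=hP^0_L(R^{n-1})\geq he^{-D}/2.
\]

Suppose that with congestion, player $2$ still copies $a_1=R$ after the signal $-l_q$. Thresholds are nonincreasing from player $2$ on along the run, so later players do the same. By induction, players $2,\dots,n$ hold the same beliefs as without congestion and still deviate after $-l_Q$. Hence $P^k_L(A_R)\leq P^0_L(A_R)$.

Otherwise $l_2\leq l_q+c$ and $P^k_L(A_R)\leq x^2$. At least one of $P_L(s=l_Q)$ and $P_L(s=l_q)$ is at least $x/2$. If the former is, then $x\leq2e^{-D}$, so $P^k_L(A_R)\leq2he^{-D}$. If the latter is, then by symmetry
\[
h\geq P_L(s=-l_q)=e^{l_q}P_L(s=l_q)\geq e^{l_2-c}x/2=e^{-c}(1-x)/2\geq e^{-c}/3,
\]
so Lemma~\ref{lem:upper}(c) gives $P^k_L(A_R)\leq3he^{-D}$. In both cases $P^k_L(A_R)\leq6P^0_L(A_R)$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The losses found here are permanent, because $w_k$ is the limit of the error probability of player $i$. They are present even for an observer who cares only about the distant future and disregards the congestion payments themselves.

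The results describe the worst case. The signals are tuned to the cost, and no claim is made that a given signal distribution is harmed by every small cost. Proposition~\ref{prop:bound} has content only when $w_0$ is small. The constants $10$ and $11$ have not been optimised, and the exact value of $W(k)$ remains open, including the gap between $1/(2e)$ and $1/4$ as $k\to0$. Unequal priors and costs $k\geq1$ are not covered. For the latter, see \cite{eyster2014}.

\cite{heinsalu2019} also considers congestion caused by only the last few players, or by a weighted average of all predecessors. Proposition~\ref{prop:twothirds} holds for each of these variants, because its lower bound on $w_k$ uses only unanimous histories, on which all such averages agree. The three-valued constructions rely on how the share $f_i$ changes after a disagreement, and are proved only for equal weights.

\appendix
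\section{Wrong herds prevented by a preference to conform}

Suppose now that a player gains, rather than loses, $k$ times the share of predecessors who took her action. Her threshold becomes $t_i=-l_k(f_i)-l_i$. Mark probabilities in this game with a tilde. \cite{heinsalu2019} observes that conformity makes early imitation less informative and may delay a cascade. The next proposition shows that when $r=1$, conformity can lower the probability of a wrong herd from order $\eps^2$ to order $\eps^3$, but no further.

\begin{prop}
Let $k\in(0,1)$. Every bounded signal with $U=D$ satisfies $w_0\leq10(e^c\tilde w_k)^{2/3}$. There is a sequence of symmetric six-valued signals along which $\tilde w_k\to0$ and $w_0/\tilde w_k^{2/3}$ is bounded away from zero.
\end{prop}
\begin{proof}
The proof of Lemma~\ref{lem:limit}, with $-l_k$ in place of $l_k$, shows that a herd occurs almost surely, with $l_\infty\geq D-c$ on $H_R$ and $l_\infty\leq-D+c$ on $H_L$. After $R^nL$ with $n\geq1$, the public log likelihood ratio is at most $-c<0$. The proof of Lemma~\ref{lem:upper} then gives
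\begin{equation}
\label{eq:conform}
1-\tilde P_R(A_R)\leq x+y,\qquad\tilde P_L(H_R)\leq\tilde P_L(A_R)+e^{c-D}(x+y),
\end{equation}
together with the mirror images.

Put $\omega:=e^c\tilde w_k$. If $\omega\geq e^{-D}/10$, then $w_0\leq e^{-2D/3}\leq10\omega^{2/3}$. Assume $\omega<e^{-D}/10$. A conformist's action $R$ at a positive threshold starts from $l_i<c$ and ends below $c+D$. At a nonpositive threshold, it adds at most $-\ln x$, and nothing if $l_i>D+c$. Hence $l_\infty\leq D+c-\ln x$. As in Lemma~\ref{lem:lower}(a), this gives $x\leq\frac52\omega e^D<\frac14$, and the same bound holds for $y$.

On the history $RRR\ldots$, the conformists' thresholds are nonincreasing, a player can deviate only if $l_n\leq D$, and $\tilde P_R(R^n)\geq\frac12$ by~\eqref{eq:conform}. These are the facts used in Lemma~\ref{lem:lower}(b), so
\[
\min\{e^{-D},\tilde P_L(RR)\}\leq2\tilde P_L(A_R)^{2/3}.
\]
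Conformity lowers the threshold of player $2$ after $a_1=R$, so $P^0_L(RR)\leq\tilde P_L(RR)$. Combining these inequalities and their mirror images with Lemma~\ref{lem:upper}(b),(c) at zero cost yields $w_0\leq2\tilde w_k^{2/3}+5\omega\leq7\omega^{2/3}$.

For the sequence, modify the signal of Proposition~\ref{prop:twothirds} with $r=1$ by setting $v=4\eps^2$ and replacing both entries $4z^{3/2}\eps^2$ with $4z^{1/2}\eps^2$. The medium signals become $\pm(\lambda+c/2)$, and $U=D=2\lambda-\ln4$. Without social preferences, the threshold after $a_1=L$ is $\lambda+o(1)$, between the weak and medium signals. Then $l_3=-2\lambda+\ln3+o(1)<-U$ after $LL$, a cascade starts, and $w_0\geq(\frac32+o(1))\eps^2$.

With conformity, the thresholds after $L$ and $LL$ are $\lambda+c+o(1)$ and $2\lambda+c-\ln(3+4z)+o(1)$. Both lie between the medium and strong signals, so $\tilde P_R(LLL)=O(\eps^3)$, and likewise $\tilde P_L(RRR)=O(\eps^3)$. By~\eqref{eq:conform}, $\tilde w_k=O(\eps^3)$.
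\end{proof}

\end{document}
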